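# A Short Proof of the Bernstein and von Mises Theorem for Bayesian Inverse Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Behera recently stated a Bernstein and von Mises theorem for the objective of a boundedly rational decision maker. The setting is a correctly specified Gibbs model with affine costs, feasible sets of uniformly bounded diameter, an interior true value in a compact convex parameter space, nonsingular information, and a log concave prior that is positive and continuous at the truth. We give a short, self contained proof under the same assumptions. One comparison of variances places the whole rescaled posterior under a fixed Gaussian envelope. Dominated convergence then gives almost sure normality in total variation, and the same limit yields efficiency of the posterior mean. No tests, convexity lemma, third derivatives, or separate tail estimate are needed. The accompanying coverage claim is false if read as applying to every credible set. We prove it for sets with a limiting shape, including equal tailed intervals and highest density regions, and we prove an averaged version for arbitrary credible sets.

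**Keywords:** inverse optimisation; Bernstein and von Mises theorem; exponential family; credible sets; posterior mean

## 1. Introduction

Suppose an auditor holds several years of a warehouse planner's stocking decisions and wants to know how heavily the planner penalises a shortage. The auditor fits a model in which cheaper decisions are more probable, and reports a posterior mean and a credible interval. Whether that mean uses the data efficiently, and whether the interval covers as often as it claims, are questions about repeated sampling. Behera [1, Theorem 4] answers them through a Gaussian approximation to the posterior, the central result of that paper.

The proof there draws on a good deal of general theory. It establishes consistency of the maximum likelihood estimate and then obtains posterior contraction from tests, entropy, and prior mass [2, Theorem 8.9]. It next verifies local asymptotic normality and finally invokes the general Bernstein and von Mises theorem [3, Theorem 10.1].

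### The Gap Addressed Here

Shorter arguments exist for concave log likelihoods [4–6]. Each first obtains a uniform quadratic approximation near the truth from auxiliary results, and then controls the rest of the parameter space by a different estimate. In the model of [1] one elementary inequality does both jobs: the curvatures at two parameters differ by at most a factor exponential in their distance. A law of large numbers at the true parameter alone therefore controls the curvature everywhere. Table 1 sets out the comparison.

We make three contributions.

- (i) We prove the total variation limit from this inequality, Taylor's theorem, and ordinary dominated convergence. The assumptions are those of [1], and convergence in probability is strengthened to almost sure convergence. The inequality is of a known type, and the contribution is the reduction of the theorem to it.
- (ii) We obtain efficiency of the posterior mean from the same limit. This requires control of a first moment, which total variation convergence alone does not give.
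- (iii) We make the coverage statement precise. Deleting the true parameter from a credible set preserves its posterior mass and makes its coverage zero, so some restriction is unavoidable. We prove nominal asymptotic coverage for sets with a limiting shape, which include the equal tailed marginal intervals reported in [1]. For arbitrary credible sets we prove it on average over any ball of positive prior mass.

**Table 1.** Ingredients of the available arguments. The results of [4–6] apply to wider classes of models than ours.

| Argument | Auxiliary results used | Treatment of the tails |
|---|---|---|
| Behera [1] | consistency theorem, contraction theorem, general Bernstein and von Mises theorem | tests, entropy, and prior mass |
| Hjort and Pollard [4], for the posterior mean | convexity lemma, argmin lemma, dominated convergence in probability | separate linear bound outside a ball |
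| Miller [5] | cubic remainder bound, uniform convergence of the criterion and two derivatives | separation condition deduced from convexity |
| Brunel [6] | uniform quadratic approximation and estimator expansion from earlier work | separate integrals over a ball and its complement |
| This paper | one variance comparison, proved here | no separate treatment |

Section 2 discusses earlier work. Sections 3 and 4 fix the setting and the model, and Section 5 states the results. Section 6 discusses their scope and Section 7 concludes. Appendix A contains the complete proofs.

## 2. Related Work and Positioning

### 2.1. Posterior Normality under Concavity

The closest antecedent is Theorem 4.2 of Hjort and Pollard [4], on the asymptotic equivalence of the posterior mean and the maximum likelihood estimate. We follow their version of Laplace's method, which divides the likelihood by its maximum, rescales about the maximiser, and applies dominated convergence. Their argument can also be adapted to total variation. It depends on a lemma that upgrades pointwise convergence of random convex functions to uniform convergence, and on a second lemma that locates their minimisers. We need neither.

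From Miller [5] we take the practice of fixing a sample path and arguing deterministically. His Theorem 5 gives total variation convergence for convex criteria with uniformly bounded third derivatives. His Theorem 8 obtains coverage when the rescaled credible sets converge, and our limiting shape condition is a variant of that hypothesis. Brunel [6] treats log concave posteriors without smoothness of the individual log likelihoods, and also covers boundary cases. Explicit error bounds are available by longer arguments [7–9].

### 2.2. Comparison of Curvatures

The inequality we use has the form of the Hessian bound of Bach [10, Proposition 1], who derives it from a condition on third derivatives. That condition is studied for natural exponential families in [11]. We obtain the inequality directly from the fact that a bounded density ratio compares variances, a device familiar from the perturbation argument of Holley and Stroock [12]. None of the results mentioned in this section is assumed in our proofs.

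## 3. Problem Setting

A context $u$ is drawn from a law $\rho$ and determines a feasible polytope $\mathcal K(u)\subset\mathbb R^d$. A decision $x\in\mathcal K(u)$ has cost $\langle c_0+C\theta,x\rangle$. Here $c_0\in\mathbb R^d$ and $C\in\mathbb R^{d\times p}$ are known, and $\theta\in\Theta\subset\mathbb R^p$ is unknown. Our four assumptions are those of [1], with the same numbering.

**Assumption 1** (Feasible geometry). *Each $\mathcal K(u)$ is compact, has positive volume, and has diameter at most a constant $R$ independent of $u$.*

We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $\rightsquigarrow$ for convergence in distribution.

## 4. The Bayesian Model

### 4.1. Likelihood and Posterior

At a fixed temperature $\tau>0$, the decision has density

$$
p(x\mid u,\theta)=\frac{\exp(-\langle c_0+C\theta,x\rangle/\tau)}{Z(u,\theta)},\qquad x\in\mathcal K(u),
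$$

where $Z(u,\theta)$ is the normalising constant. The model is correctly specified throughout: the pairs $(u_i,x_i)$ are independent, with $u_i\sim\rho$ and $x_i\mid u_i\sim p(\cdot\mid u_i,\theta^*)$.

Let $\mathcal D_n$ denote the first $n$ pairs, let $\ell_n(\theta)=\sum_{i\le n}\log p(x_i\mid u_i,\theta)$, and let $\hat\theta_n$ maximise $\ell_n$ over $\Theta$. The prior density $\pi$ is extended by zero outside $\Theta$. The posterior $\Pi(\cdot\mid\mathcal D_n)$ has density proportional to $\pi e^{\ell_n}$, and its mean is $\bar\theta_n$.

### 4.2. Score and Curvature

Put $T(x)=-C^\top x/\tau$ and $B=R\|C\|_{\rm op}/\tau$, so that

$$
|T(x)-T(y)|\le B\qquad\text{for all }x,y\in\mathcal K(u). \tag{1}
$$

A subscript $u,\theta$ indicates a moment under $p(\cdot\mid u,\theta)$. Since $\mathcal K(u)$ is compact, $Z(u,\cdot)$ is smooth on all of $\mathbb R^p$. Differentiation under the integral gives $\nabla\log Z=\mathbb E_{u,\theta}T$ and $\nabla^2\log Z=\operatorname{Cov}_{u,\theta}T$. With $s_i=T(x_i)-\mathbb E_{u_i,\theta^*}T$, we therefore have

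$$
\bar s_n:=\frac1n\nabla\ell_n(\theta^*)=\frac1n\sum_{i=1}^n s_i,
\qquad
H_n(\theta):=-\frac1n\nabla^2\ell_n(\theta)=\frac1n\sum_{i=1}^n\operatorname{Cov}_{u_i,\theta}T. \tag{2}
$$

The Fisher information is $\bar I(\theta)=\mathbb E_{u\sim\rho}[\operatorname{Cov}_{u,\theta}T]$, and we abbreviate $I_*=\bar I(\theta^*)$.

## 5. Theoretical Analysis

The remaining assumptions concern the parameter space, the information, and the prior.

**Assumption 2** (Regular parameterisation). *The set $\Theta$ is compact and convex, and $\theta^*$ is an interior point.*

**Assumption 3** (Identifiability). *The matrix $I_*$ is positive definite.*

**Assumption 4** (Prior regularity). *The density $\pi$ is log concave on $\Theta$, continuous at $\theta^*$, and positive near $\theta^*$.*

### 5.1. Stability of the Curvature

The whole argument rests on the following deterministic bound.

**Lemma 1** (Curvature comparison). *Under Assumption 1, for every sample and every $\theta\in\mathbb R^p$,*

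$$
e^{-B|\theta-\theta^*|}H_n(\theta^*)\preceq H_n(\theta)\preceq e^{B|\theta-\theta^*|}H_n(\theta^*). \tag{3}
$$

The proof is in Appendix A.1. Moving the parameter changes each decision density by a bounded factor, and hence changes each variance by at most that factor. The factor tends to one near $\theta^*$, which will identify the Gaussian limit. It is bounded on $\Theta$, which will supply the envelope.

### 5.2. Asymptotic Normality, Efficiency, and Coverage

Fix $\alpha\in(0,1)$. A *credible set* is a data dependent set $E_n\subset\mathbb R^p$ with $\Pi(E_n\mid\mathcal D_n)=1-\alpha$, whose indicator is jointly measurable in the data and the parameter. Write $A_n=\sqrt n(E_n-\hat\theta_n)$ for the rescaled set.

We say that $(E_n)$ has a *limiting shape* if there is a nonrandom Borel set $A$, with Lebesgue null boundary, that satisfies the following condition. For every compact $L$ disjoint from $\partial A$, we have $A_n\cap L=A\cap L$ with probability tending to one.

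**Theorem 1** (Bernstein and von Mises). *Suppose that Assumptions 1–4 hold and the model is correctly specified.*

*(a) Almost surely, $\hat\theta_n\to\theta^*$ and*

$$
\big\|\Pi(\cdot\mid\mathcal D_n)-\mathcal N\big(\hat\theta_n,(nI_*)^{-1}\big)\big\|_{\rm TV}\to0 .
$$

*(b) Almost surely, $\sqrt n(\bar\theta_n-\hat\theta_n)\to0$. The posterior mean is asymptotically efficient, in the usual sense that*

$$
\sqrt n(\bar\theta_n-\theta^*)=I_*^{-1}\frac1{\sqrt n}\sum_{i=1}^n s_i+o_{\mathbb P}(1)\rightsquigarrow\mathcal N(0,I_*^{-1}).
$$

*(c) If the credible sets $E_n$ have a limiting shape, then $\mathbb P_{\theta^*}(\theta^*\in E_n)\to1-\alpha$. The following credible sets have one:*

- *equal tailed intervals for $\langle v,\theta\rangle$, with $v\ne0$ fixed;*
- *ellipsoids $\{\theta:(\theta-\hat\theta_n)^\top H_n(\hat\theta_n)(\theta-\hat\theta_n)\le r_n\}$;*
- *highest posterior density regions.*

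Parts (a) and (b) are proved in Appendix A.2, and part (c) in Appendix A.3. In the variable $h=\sqrt n(\theta-\hat\theta_n)$, the likelihood divided by its maximum eventually equals $\exp(-\frac12h^\top H_n(\xi)h)$ at an intermediate point $\xi$. By (3), this converges to $\exp(-\frac12h^\top I_*h)$ and stays below a fixed Gaussian throughout the parameter space. Its integral and its first moment therefore converge together.

### 5.3. Arbitrary Credible Sets

The coverage sentence of [1, Theorem 4] places no condition on the credible set. Read literally it is false, since $E_n\setminus\{\theta^*\}$ is a credible set whenever $E_n$ is. The example need not use knowledge of the truth: deleting all points with rational coordinates gives coverage zero at every rational $\theta^*$. The following statement does hold without a shape condition.

**Proposition 1** (Averaged coverage). *Under Assumptions 1–4, let $(E_n)$ be any sequence of credible sets, and let $V$ be any fixed ball of positive prior mass. Then*

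$$
\frac{\int_V\mathbb P_\theta(\theta\in E_n)\,\pi(\theta)\,d\theta}{\int_V\pi(\theta)\,d\theta}\to1-\alpha .
$$

The proof, in Appendix A.4, combines Theorem 1(a) with Bayes' rule.

## 6. Discussion

### 6.1. Merits

For parts (a) and (b), probability enters only through the strong law and the central limit theorem for bounded, independent, identically distributed variables. Both are applied at $\theta^*$ alone.

Posterior contraction, which is an input to the proof in [1], becomes a consequence. Part (a) and the tightness of $\sqrt n(\hat\theta_n-\theta^*)$ show that $\Pi(|\theta-\theta^*|>M_n/\sqrt n\mid\mathcal D_n)\to0$ in probability whenever $M_n\to\infty$. In addition, the proof of Theorem 1 uses log concavity of the prior only to show that it is bounded. The theorem therefore holds for every bounded prior density that is continuous and positive at $\theta^*$.

### 6.2. Limitations

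The economy comes from using two hypotheses of [1] in full, namely the common diameter bound and the compactness of $\Theta$. The argument does not replace [4–6] for nonsmooth likelihoods, unbounded sufficient statistics, or boundary parameters. Our lower bound on the curvature also decays exponentially with the diameter of $\Theta$. This is harmless in a limit theorem, but would give poor constants at a fixed sample size.

## 7. Conclusions

In the model of [1], a bound on the diameter of the feasible sets makes the curvature at one parameter control the curvature at all others. Under Assumptions 1–4 and correct specification, this reduces posterior normality and efficiency of the posterior mean to one use of dominated convergence. Nominal asymptotic coverage follows for credible sets with a limiting shape.

## Appendix A. Proofs

### Appendix A.1. Curvature Comparison

**Proof of Lemma 1.** Fix $u$ and $\theta,\theta'\in\mathbb R^p$, and put $b=B|\theta-\theta'|$. As a function of $x\in\mathcal K(u)$,

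$$
\log\frac{p(x\mid u,\theta)}{p(x\mid u,\theta')}=\langle\theta-\theta',T(x)\rangle+\text{constant}.
$$

By (1), any two values of this function differ by at most $b$. It is nonpositive somewhere, because both densities integrate to one. Hence $p(\cdot\mid u,\theta)\le e^b\,p(\cdot\mid u,\theta')$. For every $v\in\mathbb R^p$ it follows that

$$
\operatorname{Var}_{u,\theta}\langle v,T\rangle
=\min_{a\in\mathbb R}\mathbb E_{u,\theta}(\langle v,T\rangle-a)^2
\le e^{b}\operatorname{Var}_{u,\theta'}\langle v,T\rangle .
$$

Averaging over $u_1,\dots,u_n$ gives $H_n(\theta)\preceq e^bH_n(\theta')$. Taking each of the two parameters in turn to be $\theta^*$ gives (3). $\square$

### Appendix A.2. Normality and the Posterior Mean

**Proof of Theorem 1(a) and (b).** The scores $s_i$ are independent and identically distributed. Conditioning on $u_i$ shows that they have mean zero and covariance $I_*$. By (1), the summands in (2) are bounded, so the strong law gives

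$$
\bar s_n\to0,\qquad H_n(\theta^*)\to I_*\qquad\text{almost surely.}
$$

Fix a sample path on which both limits hold. Let $D=\operatorname{diam}\Theta$ and $\lambda=\frac12e^{-BD}\lambda_{\min}(I_*)>0$. By (3), for all large $n$,

$$
H_n(\theta)\succeq\lambda\,\mathrm{Id}\qquad\text{for every }\theta\in\Theta. \tag{4}
$$

*Step 1: the maximiser.* Put $\delta_n=\hat\theta_n-\theta^*$ and $\bar H_n=\int_0^1H_n(\theta^*+t\delta_n)\,dt$. Then

$$
\tfrac1n\nabla\ell_n(\hat\theta_n)=\bar s_n-\bar H_n\delta_n .
$$

Moving from $\hat\theta_n$ towards $\theta^*$ stays in $\Theta$ and cannot increase $\ell_n$, so the left side has nonnegative inner product with $\delta_n$. With (4), this gives $\lambda|\delta_n|^2\le\langle\bar s_n,\delta_n\rangle$. Thus $|\delta_n|\le|\bar s_n|/\lambda\to0$, and (3) gives $\bar H_n\to I_*$. For large $n$ the point $\hat\theta_n$ is interior, so

$$
\nabla\ell_n(\hat\theta_n)=0,\qquad \delta_n=\bar H_n^{-1}\bar s_n. \tag{5}
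$$

*Step 2: the prior is bounded.* By continuity, choose $t\in(0,1)$ such that $\pi\le2\pi(\theta^*)$ within distance $tD$ of $\theta^*$. For $\theta\in\Theta$, log concavity gives

$$
\pi(\theta)^t\pi(\theta^*)^{1-t}\le\pi\big(\theta^*+t(\theta-\theta^*)\big)\le2\pi(\theta^*).
$$

Hence $\pi\le M\pi(\theta^*)$ with $M=2^{1/t}$.

*Step 3: the posterior.* The posterior density of $h=\sqrt n(\theta-\hat\theta_n)$ is $q_n=g_n/\int g_n$, where

$$
g_n(h)=\frac{\pi(\hat\theta_n+h/\sqrt n)}{\pi(\theta^*)}\exp\big\{\ell_n(\hat\theta_n+h/\sqrt n)-\ell_n(\hat\theta_n)\big\}.
$$

By (5) and Taylor's theorem, the exponent equals $-\frac12h^\top H_n(\xi)h$ for some $\xi$ on the segment from $\hat\theta_n$ to $\hat\theta_n+h/\sqrt n$. For $h$ in a bounded set, these segments shrink uniformly to $\theta^*$. So (3) and the continuity of $\pi$ at $\theta^*$ give

$$
g_n(h)\to g(h):=e^{-h^\top I_*h/2}\qquad\text{uniformly on bounded sets.} \tag{6}
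$$

Whenever $g_n(h)\ne0$, the segment lies in $\Theta$. Hence (4) and Step 2 give, for all large $n$,

$$
0\le g_n(h)\le Me^{-\lambda|h|^2/2}\qquad\text{for every }h\in\mathbb R^p .
$$

Dominated convergence yields $\int(1+|h|)\,|g_n-g|\,dh\to0$, and in particular $\int g_n\to\int g>0$. Writing $\varphi=g/\int g$ for the density of $\mathcal N(0,I_*^{-1})$, we obtain

$$
\int(1+|h|)\,|q_n(h)-\varphi(h)|\,dh\to0. \tag{7}
$$

Total variation is unchanged by the affine bijection $\theta\mapsto h$, so (7) proves (a). It also gives

$$
\sqrt n(\bar\theta_n-\hat\theta_n)=\int h\,q_n(h)\,dh\to\int h\,\varphi(h)\,dh=0 .
$$

These conclusions hold on almost every path. Finally, the central limit theorem gives $\sqrt n\,\bar s_n\rightsquigarrow\mathcal N(0,I_*)$. By (5), the limit $\bar H_n\to I_*$, and Slutsky's lemma,

$$
\sqrt n(\hat\theta_n-\theta^*)=I_*^{-1}\sqrt n\,\bar s_n+o_{\mathbb P}(1)\rightsquigarrow\mathcal N(0,I_*^{-1}). \tag{8}
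$$

The last two displays together prove (b). $\square$

### Appendix A.3. Coverage

**Proof of Theorem 1(c).** Let $\gamma=\mathcal N(0,I_*^{-1})$, let $Q_n$ have density $q_n$, and put $W_n=\sqrt n(\theta^*-\hat\theta_n)$. Then $\theta^*\in E_n$ exactly when $W_n\in A_n$. By (8) and symmetry, $W_n\rightsquigarrow\gamma$.

Fix $\varepsilon>0$. Since $\partial A$ is closed and null, there is a bounded open set $O$ with $\gamma(O)>1-\varepsilon$ whose closure misses $\partial A$. With probability tending to one, $A_n$ and $A$ agree on $O$, and in that case

$$
|1-\alpha-\gamma(A)|=|Q_n(A_n)-\gamma(A)|\le\|Q_n-\gamma\|_{\rm TV}+\varepsilon .
$$

The same agreement and the portmanteau theorem give

$$
|\mathbb P(W_n\in A_n)-\mathbb P(W_n\in A)|\le\mathbb P(W_n\notin O)+o(1)\le\varepsilon+o(1).
$$

Also $\mathbb P(W_n\in A)\to\gamma(A)$, because $\gamma(\partial A)=0$. As $\varepsilon$ is arbitrary, (7) and the first bound give $\gamma(A)=1-\alpha$. The second bound then shows that the coverage tends to $1-\alpha$.

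It remains to check the three examples. In each, $A_n$ is obtained by bounding a function $\psi_n$, on one or both sides, by its $Q_n$ quantiles at fixed levels in $(0,1)$. The functions are, respectively,

$$
\langle v,h\rangle,\qquad h^\top H_n(\hat\theta_n)h,\qquad g_n(h).
$$

By (3) and (6), almost surely they converge uniformly on bounded sets to $\psi(h)=\langle v,h\rangle$, $h^\top I_*h$, and $g(h)$. Together with (7), this shows that the law of $\psi_n$ under $Q_n$ converges weakly to the law of $\psi$ under $\gamma$. The latter has a unique quantile at each level in $(0,1)$, so the thresholds converge.

The limiting thresholds define a slab or a solid ellipsoid $A$, whose boundary consists of the corresponding level sets of $\psi$ and is null. On a compact set disjoint from $\partial A$, the continuous function $\psi$ stays a positive distance from those thresholds. Almost surely, therefore, $A_n$ and $A$ agree on that set for all large $n$. $\square$

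### Appendix A.4. Averaged Coverage

**Proof of Proposition 1.** Draw $\vartheta$ from the prior, and then draw the data from $\mathbb P_\vartheta$. The convex set $\{\pi>0\}$ has null boundary. On its interior, $\log\pi$ is finite and concave, hence continuous. Taking expectations over the contexts in (3) shows that $\bar I(\theta)$ is positive definite for every $\theta$. Thus Assumptions 1–4 hold with almost every $\vartheta$ as the true value.

Since $\vartheta\notin\partial V$ almost surely, Theorem 1(a) gives $\Pi(V\mid\mathcal D_n)\to\mathbf 1_V(\vartheta)$ almost surely. Because $\Pi(E_n\mid\mathcal D_n)=1-\alpha$, it follows that $\Pi(E_n\cap V\mid\mathcal D_n)\to(1-\alpha)\mathbf 1_V(\vartheta)$. By Bayes' rule and bounded convergence,

$$
\int_V\mathbb P_\theta(\theta\in E_n)\,\pi(\theta)\,d\theta
=\mathbb E\,\Pi(E_n\cap V\mid\mathcal D_n)
\to(1-\alpha)\int_V\pi(\theta)\,d\theta. \qquad\square
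$$
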